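# Exact relaxation intervals of preconditioned SSOR methods for the linear complementarity problem with a symmetric M-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang combined two projected SSOR methods with the bidiagonal preconditioner $I+S(\alpha)$ and stated that the resulting methods, PSSOR I and PSSOR II, converge for M-matrices whenever $0<w<2$. We show that this fails even for symmetric nonsingular M-matrices, and we find the exact intervals for that class. We assume $0\le\alpha_i\le1$ and that the preconditioner adds only rows whose right-hand side is positive. For $w\in(0,2)$, PSSOR II converges for all such problems and all initial vectors if and only if $w\le4/3$, and PSSOR I does so if and only if $w\le1$. The unpreconditioned methods converge on the same class throughout $(0,2)$.

*2020 Mathematics Subject Classification.* 65F10, 65F08, 90C33.

*Key words and phrases.* Linear complementarity problem, Stieltjes matrix, SSOR method, preconditioner, overrelaxation.

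## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $f\in\mathbb R^n$. The linear complementarity problem (LCP) asks for a vector $x$ with

$$x\ge0,\qquad Ax-f\ge0,\qquad x^T(Ax-f)=0. \tag{1.1}$$

If $A$ is a nonsingular M-matrix, there is exactly one solution $x^*$ [2, 3]. Symmetric nonsingular M-matrices, also called Stieltjes matrices, arise from standard discretizations of obstacle and free boundary problems.

Projected relaxation is a classical way to solve (1.1); see [3] and the recent survey [11]. We study the two methods SSOR I and SSOR II of Dehghan and Hajarian [6]. Each makes one sweep per step, backward and forward respectively. They therefore differ from the two-sweep SSOR method for linear systems, whose exact convergence domain for H-matrices was found by Neumaier and Varga [14].

For linear systems with unit diagonal, Gunawardena et al. [8] (with $\alpha_i=1$) and Kohno et al. [10] introduced the preconditioner $P=I+S(\alpha)$, where $S=S(\alpha)$ is zero except for the entries

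$$S_{i,i+1}=p_i=-\alpha_i a_{i,i+1},\qquad 1\le i<n. \tag{1.2}$$

Dai et al. [5] studied preconditioned SSOR methods for the LCP, and Edalatpanah [7] stressed that a preconditioner may change the solution unless it is suitably restricted. Zhang [16] applied SSOR I and II to $(PA,Pf)$, with $P$ from (1.2) and a sign condition on $f$. Theorem 3.3 of [16] asserts that these methods, PSSOR I and II, converge for all $0<w<2$. Its proof uses [16, Lemma 2.10], which is false for $w>1$ (see Remark 4.5).

Neither of the two standard techniques tells us how much of this interval can be recovered. The descent argument of Cryer [4] and Mangasarian [12] needs a symmetric matrix, and $PA$ is generally nonsymmetric even when $A$ is symmetric. Majorization of the error by a nonnegative linear iteration [1, 9] needs no symmetry, but here it yields no $w>1$ valid for all Stieltjes matrices (Remark 4.6).

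In this paper we determine the values $w\in(0,2)$ that are *safe*. By this we mean that the method converges for every Stieltjes matrix of every order, every $f$, every admissible $P$ (Definition 2.1), and every initial vector.

| Method | Safe values of $w$ |
|---|---|
| SSOR I and II (classical argument) | $0<w<2$ |
| PSSOR I (backward sweep) | $0<w\le1$ |
| PSSOR II (forward sweep) | $0<w\le4/3$ |

The main result is the global convergence of PSSOR II for $1<w\le4/3$. To our knowledge, no valid matrix-independent interval beyond $w=1$ was known for this method.

Section 2 states the methods and some basic facts. Section 3 proves convergence up to $4/3$. Section 4 shows that the intervals cannot be enlarged and compares them with the unpreconditioned ones. Section 5 gives an explicit divergent example, and Section 6 concludes.

## 2. Preliminaries

Inequalities, absolute values, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$ are taken componentwise. We use two standard facts about a matrix $C$ with nonpositive off-diagonal entries [2]. It is a nonsingular M-matrix if and only if $C\pi>0$ for some $\pi>0$. If it is symmetric, this is also equivalent to positive definiteness.

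Unless stated otherwise, $A=I-L-U$ is a Stieltjes matrix, with $L=U^T\ge0$ strictly lower triangular. The unit diagonal is no restriction. If a Stieltjes matrix $A$ has diagonal $D$, the substitution $x\mapsto D^{1/2}x$ carries the methods for $D^{-1}A$ to those for $D^{-1/2}AD^{-1/2}$.

**Definition 2.1.** Let $\mathcal F=\{i+1:p_i>0\}$. The preconditioner (1.2) is *admissible* if $0\le\alpha_i\le1$ for all $i$ and $f_j>0$ for all $j\in\mathcal F$.

Let $P$ be admissible. Put $\tilde f=Pf$ and split $\tilde A=PA=\tilde D-\tilde L-\tilde U$ into its diagonal and strictly triangular parts, with $\tilde D=\operatorname{diag}(\tilde d_i)$. Write $r^*=Ax^*-f$. The next lemma is essentially [16, Theorems 3.1 and 3.2].

**Lemma 2.2.** *The matrix $\tilde A$ is a nonsingular M-matrix, $0<\tilde d_i\le1$, and $\tilde L\ge S^T$. For $i\in\mathcal F$ we have $r_i^*=0$ and $\tilde f_i>0$. Moreover $\tilde Ax^*-\tilde f=r^*$, so $x^*$ is the unique solution of the LCP with data $(\tilde A,\tilde f)$.*

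*Proof.* We have $\tilde A=I-(L+SL)-(U-S+SU)$ and $0\le S\le U$. Hence $\tilde U\ge0$, $\tilde L\ge L\ge S^T$ and $\tilde d_i\le1$. If $\pi>0$ and $A\pi>0$, then $\tilde A\pi>0$, so $\tilde A$ is a nonsingular M-matrix.

Let $i\in\mathcal F$. Admissibility gives $\tilde f_i\ge f_i>0$. If $x_i^*=0$, then $r_i^*\le-f_i<0$, which is impossible. Thus $r_i^*=0$, and consequently $Pr^*=r^*$. □

Throughout the paper we set

$$s=w-1,\qquad J_L=\tilde D^{-1}\tilde L,\qquad J_U=\tilde D^{-1}\tilde U,\qquad J=J_L+J_U .$$

Since $w(2-w)=1-s^2$, Methods 2.11 and 2.12 of [16] take the following form.

**Method 2.3** (PSSOR I). Given $z^0$, compute for $k\ge0$

$$z^{k+1}=\big(s^2z^k+wJ_U(z^{k+1}-sz^k)+(1-s^2)(J_Lz^k+\tilde D^{-1}\tilde f)\big)_+ .$$

**Method 2.4** (PSSOR II). Given $z^0$, compute for $k\ge0$

$$z^{k+1}=\big(s^2z^k+wJ_L(z^{k+1}-sz^k)+(1-s^2)(J_Uz^k+\tilde D^{-1}\tilde f)\big)_+ .$$

Taking $P=I$ gives SSOR I and II. We write $e^k=z^k-x^*$. After discarding one step, we may assume $z^0\ge0$.

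**Lemma 2.5.** *For either method and $0<w<2$, if $(z^k)$ is bounded and $z^{k+1}-z^k\to0$, then $z^k\to x^*$.*

*Proof.* Every accumulation point satisfies $z=(z-(1-s^2)\tilde D^{-1}(\tilde Az-\tilde f))_+$. It therefore solves the preconditioned LCP and equals $x^*$. □

For $w\le1$, the convergence statement of [16] is correct.

**Lemma 2.6.** *Both methods converge to $x^*$ for $0<w\le1$.*

*Proof.* Choose $\pi>0$ and $\vartheta<1$ with $J\pi\le\vartheta\pi$. For PSSOR II,

$$|e^{k+1}|\le s^2|e^k|+wJ_L(|e^{k+1}|+|s||e^k|)+(1-s^2)J_U|e^k|,$$

and $w(1+|s|)=1-s^2$. If $|e^k|\le C\pi$, induction over the components gives $|e^{k+1}|\le(s^2+(1-s^2)\vartheta)C\pi$. For PSSOR I, exchange $J_L$ and $J_U$. □

## 3. Convergence analysis for PSSOR II

In this section $0<s\le1/3$, and

$$c=\frac{1+s^2}{2s}\ge\frac53 .$$

We will change variables so that the symmetric matrix $PAP^T$ appears. The decrease of its energy then splits into terms that involve only two components each. We first prove the inequality that controls these terms. Treating a nonlinearity through a quadratic inequality and Parseval's identity, as we do here, is an idea from control theory; see [13].

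We work in real $\ell^2(\mathbb Z)$, with the time index as a superscript. Let $B$ and $R$ be the causal convolution operators defined by

$$(Bu)^{k+1}=s^2(Bu)^k+(1-s^2)u^k,\qquad (Ru)^{k+1}=s(Ru)^k+(1-s)u^k .$$

Their kernels are nonnegative and sum to $1$, so $\|B\|,\|R\|\le1$. Put

$$E=I-B,\qquad H=I+sE=wI-sB .$$

Then $\|H\|\le w+s\le5/3$. If $\lambda=e^{\mathrm i\phi}$ is the Fourier symbol of the forward shift, the symbols of $R$ and $E$ are $(1-s)/(\lambda-s)$ and $\epsilon=(\lambda-1)/(\lambda-s^2)$. Direct calculation gives

$$\operatorname{Re}\epsilon=\frac{1+s^2}{2}|\epsilon|^2,\qquad\text{and hence}\qquad |\epsilon|\le\frac2{1+s^2}. \tag{3.1}$$

A *constrained pair* $\mathbf u=(u,\eta)$ consists of finitely supported sequences with $\eta\ge0$ and

$$u^k\le-(1-s)\eta^k-s(R\eta)^k\qquad\text{whenever }\eta^k>0. \tag{3.2}$$

For such a pair, define

$$Q(\mathbf u)=c\|u\|^2-\langle u,\eta+sR\eta\rangle .$$

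**Lemma 3.1.** *Every constrained pair satisfies*

(a) $Q(\mathbf u)\ge c\|u\|^2+\|R\eta\|^2-s\langle u,R\eta\rangle\ge\frac{59}{36}\|u\|^2$;

(b) $Q(\mathbf u)\ge\frac{17}{12}\|u\|^2+\frac23\|\eta\|^2$;

(c) $Q(\mathbf u)\ge c\|u\|^2-\theta\|Eu\|^2$, *where* $\theta=ws^2/4$.

*Proof.* By (3.2),

$$-\langle u,\eta\rangle\ge\mathcal I:=\langle\eta,(1-s)\eta+sR\eta\rangle .$$

The quadratic form $\mathcal I$ has the symbol

$$\sigma=\frac{(1-s)(1-s\cos\phi)}{|\lambda-s|^2}\ge\frac{(1-s)^2}{|\lambda-s|^2}.$$

Thus $\mathcal I\ge\|R\eta\|^2$. Part (a) follows, since $c-s^2/4\ge59/36$.

Since $R\eta\ge0$, we also have $\mathcal I\ge\frac23\|\eta\|^2$ and $\eta\le u_-/(1-s)$. Therefore

$$s\langle u,R\eta\rangle\le\frac{s}{1-s}\|u_+\|\,\|u_-\|\le\frac14\|u\|^2,$$

which proves (b).

For (c), observe that

$$-\langle u,\eta+sR\eta\rangle\ge w\mathcal I+s\langle u,(I-R)\eta\rangle .$$

At each frequency, the integrand of the right side is at least

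$$w\sigma|\hat\eta|^2-s\frac{|\lambda-1|}{|\lambda-s|}|\hat u||\hat\eta|
\ge-\frac{s^2|\lambda-1|^2\,|\hat u|^2}{4(1-s^2)(1-s\cos\phi)} .$$

This is at least $-\theta|\epsilon|^2|\hat u|^2$, because

$$w(1-s^2)(1-s\cos\phi)-|\lambda-s^2|^2=s\big(w(1-s^2)-2s\big)(1-\cos\phi)\ge0 .\qquad\square$$

For constrained pairs $\mathbf u=(u,\eta)$ and $\mathbf v=(v,\zeta)$, define

$$\begin{aligned}
\Lambda_0(\mathbf u,\mathbf v)&=w\langle u,v-\zeta\rangle+w\langle u_+,(v-s\zeta+sR\zeta)_-\rangle,\\
\Lambda_1(\mathbf u,\mathbf v)&=\langle u,wv+Hv\rangle+w\langle u_+,(Hv)_-\rangle,\\
\Upsilon_0(\mathbf u,\mathbf v)&=-w\langle v,R\eta\rangle,\\
\Upsilon_1(\mathbf u,\mathbf v)&=\langle v,Bu\rangle .
\end{aligned}$$

**Lemma 3.2.** *For $a,b\in\{0,1\}$ and $t>0$,*

$$\Lambda_a(\mathbf u,\mathbf v)+\Upsilon_b(\mathbf u,\mathbf v)\le tQ(\mathbf u)+t^{-1}Q(\mathbf v).$$

*Proof.* Replacing $(\mathbf u,\mathbf v)$ by $(t^{1/2}\mathbf u,t^{-1/2}\mathbf v)$ leaves the left side unchanged, so we may take $t=1$. Write

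$$X=\|u\|,\qquad Y=\|v\|,\qquad Z_{ab}=Q(\mathbf u)+Q(\mathbf v)-\Lambda_a-\Upsilon_b .$$

Lemma 3.1(a) gives

$$\begin{aligned}
Q(\mathbf u)-\Upsilon_0&\ge cX^2-\tfrac14\|su-wv\|^2\ge\tfrac{59}{36}X^2+\tfrac{ws}2\langle u,v\rangle-\tfrac49Y^2,\\
Q(\mathbf u)-\Upsilon_1&\ge\tfrac{59}{36}X^2-XY .
\end{aligned}$$

Pointwise, $v-\zeta+(v-s\zeta+sR\zeta)_-\le v_+$. Considering the two signs of $u^k$ separately, we get $\Lambda_0\le wX(Y+\|\zeta\|)$. Also, $xy+wx_+y_-\le|xy|$ for real $x,y$, so $\Lambda_1\le w\langle u,v\rangle+\frac53XY$. Parts (b) and (a) of Lemma 3.1 now give, respectively,

$$\begin{aligned}
Q(\mathbf v)-\Lambda_0&\ge\tfrac{17}{12}Y^2-\tfrac43XY-\tfrac23X^2,\\
Q(\mathbf v)-\Lambda_1&\ge\tfrac{59}{36}Y^2-w\langle u,v\rangle-\tfrac53XY .
\end{aligned}$$

Adding these estimates, and using $ws/2\le2/9$ and $w-ws/2\le10/9$, we obtain

$$\begin{aligned}
36Z_{00}&\ge35X^2-56XY+35Y^2,\\
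36Z_{01}&\ge35X^2-84XY+51Y^2,\\
36Z_{10}&\ge59X^2-100XY+43Y^2 .
\end{aligned}$$

These forms are nonnegative, since $35^2>28^2$, $35\cdot51>42^2$ and $59\cdot43>50^2$.

It remains to treat $Z_{11}$, the case that determines the bound $4/3$. Put $g=u-v$. Since $x_+y_-\le(x-y)^2/4$,

$$\Lambda_1+\Upsilon_1\le(3+s)\langle u,v\rangle+\langle u,(sE-E^*)v\rangle+\tfrac w4\|g-sEv\|^2 .$$

Furthermore,

$$c(X^2+Y^2)-(3+s)\langle u,v\rangle-\tfrac53\|g\|^2=(c-\tfrac53)(X^2+Y^2)+(\tfrac13-s)\langle u,v\rangle\ge0,$$

because $2(c-\frac53)-(\frac13-s)=(1-3s)(3-2s)/(3s)\ge0$. By Lemma 3.1(c) and (3.1),

$$\begin{aligned}
Z_{11}&\ge\tfrac53\|g\|^2+\langle v+g,(E^*-sE)v\rangle-\tfrac w4\|g-sEv\|^2-\theta\|Ev+Eg\|^2-\theta\|Ev\|^2\\
&=\big(\tfrac53-\tfrac w4\big)\|g\|^2-\theta\|Eg\|^2+\Big(\tfrac{(1-s)(1+s^2)}2-3\theta\Big)\|Ev\|^2+\langle g,Fv\rangle,
\end{aligned}$$

where $F=E^*-\kappa E-2\theta E^*E$ and $\kappa=s(1-s)/2$. For $0<s\le1/3$ we have

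$$\kappa\le\tfrac19,\qquad\theta\le\tfrac1{27},\qquad\theta\|E\|^2\le\tfrac{ws^2}{(1+s^2)^2}\le\tfrac3{25},\qquad\tfrac{(1-s)(1+s^2)}2\ge\tfrac{10}{27}.$$

The symbol of $F$ is

$$\Big(1-\kappa-\frac{4\theta}{1+s^2}\Big)\operatorname{Re}\epsilon-\mathrm i(1+\kappa)\operatorname{Im}\epsilon,$$

and its modulus is at most $\frac{10}9|\epsilon|$. Hence

$$Z_{11}\ge\tfrac{91}{75}\|g\|^2-\tfrac{10}9\|g\|\,\|Ev\|+\tfrac7{27}\|Ev\|^2\ge0,$$

since $4\cdot\frac{91}{75}\cdot\frac7{27}=\frac{2548}{2025}>\frac{2500}{2025}=\big(\frac{10}9\big)^2$. □

**Theorem 3.3.** *Let $A$ be a Stieltjes matrix with unit diagonal, let $P$ be admissible, and let $0<w\le4/3$. Then PSSOR II converges to $x^*$ from every initial vector.*

*Proof.* By Lemma 2.6, we may assume $0<s\le1/3$.

*Step 1: the error equation.* For sequences of vectors, let $(\Delta z)^k=z^{k+1}-z^k$ and

$$(\mathcal Dz)^k=z^{k+1}-s^2z^k,\qquad(\mathcal Lz)^k=w(z^{k+1}-sz^k),\qquad(\mathcal Uz)^k=(1-s^2)z^k .$$

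Note that $\mathcal D=\Delta+\mathcal U$ and $\mathcal L=w\Delta+\mathcal U$. Method 2.4 reads

$$\tilde D\mathcal Dz-\tilde L\mathcal Lz-\tilde U\mathcal Uz=(1-s^2)\tilde f+N,$$

where the projection term satisfies $N^k\ge0$ and $N_i^kz_i^{k+1}=0$. By Lemma 2.2,

$$\tilde D\mathcal De-\tilde L\mathcal Le-\tilde U\mathcal Ue=N-(1-s^2)r^* . \tag{3.3}$$

Suppose that $i\in\mathcal F$ and $N_i^k>0$. Then $z_i^{k+1}=0$ and $\tilde f_i>0$, so $N_i^k\le-(\tilde L\mathcal Lz)_i^k$. Also $\mathcal Lz\ge ws\Delta z$, because $z\ge0$. Thus

$$N_i\le ws\,\big((\tilde L\Delta e)_i\big)_-\qquad(i\in\mathcal F). \tag{3.4}$$

*Step 2: a symmetric matrix.* Define the nonnegative matrices

$$L_0=\tilde L-\tilde DS^T,\qquad L_1=\tilde LS^T,\qquad U_0=\tilde U,\qquad U_1=\tilde US^T .$$

The matrix $K=L_0+L_1$ is strictly lower triangular. Since $S$ occupies only the first superdiagonal, $U_1$ is upper triangular. Let $\Gamma=\operatorname{diag}(\gamma_i)$ be its diagonal part. The matrix

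$$\hat A:=PAP^T=\tilde A(I+S^T)=\tilde D-L_0-L_1-U_0-U_1$$

is symmetric positive definite and has nonpositive off-diagonal entries. Therefore

$$U_0+U_1=K^T+\Gamma, \tag{3.5}$$

and there is a vector $\pi>0$ with $\hat A\pi>0$.

*Step 3: the change of variables.* We define sequences $\xi,\eta,\chi,y,q$ by the initial values $\xi^0=y^0=q^0=P^{-T}e^0$, $\chi^0=0$ and the relations

$$e=\xi+S^Tq,\qquad\mathcal L\chi=ws\eta,\qquad y=\xi+\chi,\qquad\mathcal Dq=\mathcal Ly, \tag{3.6}$$

$$\eta_i=\min\Big\{(\Delta\xi_i)_-,\ \frac{N_{i+1}}{ws\,\tilde d_{i+1}p_i}\Big\}\quad\text{if }i+1\in\mathcal F,\qquad\eta_i=0\quad\text{otherwise}. \tag{3.7}$$

This is an explicit recursion. At step $k$, for $i=1,\dots,n$, it determines $\xi_i^{k+1}$, $\eta_i^k$, $\chi_i^{k+1}$, $y_i^{k+1}$ and $q_i^{k+1}$ in that order. The role of $\eta_i$ is to transfer part of the projection term of row $i+1$ to row $i$.

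Put $v=\Delta y$, extend $v$ and $\eta$ by zero to $k<0$, and let $B,R,H$ act on each component. We have $\mathcal L\chi=ws\eta$ and $\mathcal D(q-y)=sv$, with zero initial values. Hence

$$\chi=\frac s{1-s}R\eta\ge0,\qquad q-y=\frac s{1-s^2}Bv . \tag{3.8}$$

It follows that

$$\begin{aligned}
\mathcal D\chi&=s(\eta+sR\eta),&\mathcal U\chi&=wsR\eta,&\Delta\xi&=v-s\eta+sR\eta,\\
\mathcal L(q-y)&=sHv,&\mathcal U(q-y)&=sBv,&\Delta q&=Hv .
\end{aligned} \tag{3.9}$$

If $\eta_i^k>0$, then $(\Delta\xi_i)^k\le-\eta_i^k$. So $(v_i,\eta_i)$ satisfies (3.2).

Let $\hat N=N-ws\tilde DS^T\eta$. Substituting (3.6) into (3.3) gives

$$\tilde D\mathcal D\xi-L_0\mathcal L\xi-L_1\mathcal Lq-U_0\mathcal U\xi-U_1\mathcal Uq=\hat N-(1-s^2)r^* .$$

By (3.9), this becomes

$$\begin{aligned}
&(1-s^2)(\hat Ay+r^*)+(\tilde D-wK)v\\
&\qquad=\hat N+s\big[\tilde D(\eta+sR\eta)-wL_0\eta+L_1Hv-wU_0R\eta+U_1Bv\big].
\end{aligned} \tag{3.10}$$

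*Step 4: the remaining projection term.* We claim that at every time

$$v^T\hat N\le ws\,v_+^T\big[L_0(\Delta\xi)_-+L_1(\Delta q)_-\big]. \tag{3.11}$$

If $i\notin\mathcal F$, then $\hat N_i=N_i$ and $\xi_i=e_i$. When $N_i^k>0$, we have $(\Delta\xi_i)^k=-z_i^k\le0$, so (3.7) and (3.9) give $v_i^k\le(1-s)(\Delta\xi_i)^k\le0$. Thus $v_i\hat N_i\le0$.

If $i\in\mathcal F$, insert $\tilde L\Delta e=\tilde DS^T\Delta\xi+L_0\Delta\xi+L_1\Delta q$ into (3.4). The choice of $\eta_{i-1}$ in (3.7) then yields

$$0\le\hat N_i\le ws\big[L_0(\Delta\xi)_-+L_1(\Delta q)_-\big]_i .$$

This proves (3.11).

*Step 5: the energy estimate.* Let $\Phi(y)=\frac12y^T\hat Ay+y^Tr^*$. If $r_i^*>0$, then $i\notin\mathcal F$ and $x_i^*=0$, so $y_i=z_i+\chi_i\ge0$. Consequently

$$\Phi(y^k)\ge\tfrac12(y^k)^T\hat Ay^k . \tag{3.12}$$

We use the following two identities at time $k$; the second follows from (3.5):

$$v^T(\hat Ay+r^*)=\Phi(y^{k+1})-\Phi(y^k)-\tfrac12v^T\hat Av,$$

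$$v^T(\tilde D-wK)v-\tfrac{1-s^2}2v^T\hat Av=sc\,v^T\tilde Dv+\tfrac{1-s^2}2v^T\Gamma v-ws\,v^TKv .$$

Fix $\ell\ge1$. Let $\mathbf v_i=(v_i,\eta_i)$ denote the sequences restricted to $0\le k<\ell$ and extended by zero. By causality, this does not change $Bv$, $Hv$ or $R\eta$ at times $k<\ell$, and each $\mathbf v_i$ is a constrained pair. Multiply (3.10) by $v^T/s$, sum over $0\le k<\ell$, and apply (3.9) and (3.11). The result is

$$\begin{aligned}
\frac{1-s^2}{s}\big(\Phi(y^0)-\Phi(y^\ell)\big)\ge{}&\sum_i\tilde d_iQ(\mathbf v_i)+\sum_i\gamma_i\Big(\frac{1-s^2}{2s}\|v_i\|^2-\langle v_i,Bv_i\rangle\Big)\\
&-\sum_{i>j}\sum_{a=0}^1\Big[(L_a)_{ij}\Lambda_a(\mathbf v_i,\mathbf v_j)+(U_a)_{ji}\Upsilon_a(\mathbf v_i,\mathbf v_j)\Big].
\end{aligned}$$

The second sum is nonnegative, since $\|B\|\le1\le(1-s^2)/(2s)$. For $i>j$, (3.5) gives

$$(L_0)_{ij}+(L_1)_{ij}=(U_0)_{ji}+(U_1)_{ji}=K_{ij}.$$

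By Lemma 3.2 with $t=\pi_j/\pi_i$, the $(i,j)$ term of the last sum is therefore at most

$$K_{ij}\Big(\frac{\pi_j}{\pi_i}Q(\mathbf v_i)+\frac{\pi_i}{\pi_j}Q(\mathbf v_j)\Big).$$

Since $(\tilde D-K-K^T)\pi\ge\hat A\pi>0$, Lemma 3.1(a) gives

$$\frac{1-s^2}{s}\big(\Phi(y^0)-\Phi(y^\ell)\big)\ge\frac{59}{36}\sum_i\frac{(\hat A\pi)_i}{\pi_i}\sum_{k=0}^{\ell-1}(v_i^k)^2 .$$

This holds for every $\ell$. Together with (3.12), it shows that $(y^k)$ is bounded and that $v$ is square summable. So is $\eta$, because $\eta\le v_-/(1-s)$. By (3.8),

$$e^k-P^Ty^k=S^T(q^k-y^k)-\chi^k\to0 .$$

Hence $(z^k)$ is bounded and $z^{k+1}-z^k\to0$. Lemma 2.5 completes the proof. □

## 4. Comparison results

We now compare the safe intervals with and without preconditioning. Let $1<w<2$. The unpreconditioned case follows from the descent argument of [4, 12], which we include for completeness.

**Lemma 4.1.** *For a Stieltjes matrix and $1<w<2$, SSOR I and II converge to $x^*$ from every initial vector.*

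*Proof.* Put $v=z^{k+1}-z^k$ and $\Psi(z)=\frac12z^TAz-f^Tz$. For SSOR II,

$$(I-wL)v+(1-s^2)(Az^k-f)=N^k,\qquad v^TN^k\le0 .$$

Since $2v^TLv=v^Tv-v^TAv$, we get

$$(1-s^2)\big(\Psi(z^k)-\Psi(z^{k+1})\big)\ge\tfrac{1-s}2v^Tv+\tfrac{ws}2v^TAv .$$

The function $\Psi$ is bounded below and has bounded sublevel sets, so Lemma 2.5 applies. For SSOR I, replace $L$ by $U$. □

If $x^*>0$ and the iterates stay positive, PSSOR II reduces to $e^{k+1}=T(J)e^k$, where

$$T(J)=(I-wJ_L)^{-1}\big(s^2I-wsJ_L+(1-s^2)J_U\big).$$

For $\lambda\ne s^2$, the equation $T(J)u=\lambda u$ is equivalent to

$$u=hJ_Lu+\beta J_Uu,\qquad h=\frac{w(\lambda-s)}{\lambda-s^2},\qquad\beta=\frac{1-s^2}{\lambda-s^2}. \tag{4.1}$$

The same formulas hold for PSSOR I with $J_L$ and $J_U$ exchanged.

Both counterexamples are built from strongly coupled pairs of unknowns. Let $G\ge0$ be a symmetric matrix of order $2m$ with zero $2\times2$ diagonal blocks. Assume that, for each $j$, the entries of rows $2j-1$ and $2j$ together sum to $1$. Define $J^G$ as follows: its row $2j-1$ is the sum of those two rows of $G$, and its row $2j$ has a single nonzero entry, a $1$ in column $2j-1$.

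**Lemma 4.2.** *For either PSSOR method, if $\rho(T(J^G))>1$, then the method fails to converge for some Stieltjes matrix of order $2m$ and some positive initial vector, with $f=(1,\dots,1)^T$ and all $\alpha_i=1$.*

*Proof.* Let $\Pi$ be the permutation matrix that exchanges $2j-1$ and $2j$ for each $j$. For $0<t<1$ and $0\le\mu<1$, set

$$A(t,\mu)=I-t\Pi-\mu(1-t^2)G=(I-t\Pi)\big(I-\mu(I+t\Pi)G\big).$$

The row sums of $\mu(I+t\Pi)G$ are at most $\mu$. Both factors therefore have nonnegative inverses, and $A(t,\mu)$ is a Stieltjes matrix.

Here $p_{2j-1}=t$, and $p_{2j}\to0$ as $t\to1$. Row $2j-1$ of $J$ has the entries $\mu(G_{2j-1,l}+tG_{2j,l})$, and row $2j$ tends to row $2j$ of $J^G$. Thus $J\to J^G$ as $(t,\mu)\to(1,1)$, and $\rho(T(J))>1$ for some $t,\mu<1$.

Keep this $t$. At $\mu=0$ the matrix $J$ is strictly lower triangular, so $\rho(T(J))=s^2<1$. By continuity, for some intermediate $\mu$ there is an eigenpair $(\lambda,u)$ with $|\lambda|=1$. We may assume $\operatorname{Re}u\ne0$. Since $x^*=A^{-1}f>0$, the vectors

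$$z^k=x^*+\varepsilon\operatorname{Re}(\lambda^ku)$$

are all positive when $\varepsilon>0$ is small, so they are iterates of the projected method. They do not converge to its only fixed point $x^*$, because $1$ is an accumulation point of $(\lambda^k)$. □

**Theorem 4.3.** *Take $f=(1,\dots,1)^T$ and all $\alpha_i=1$.*

(i) *For each $w\in(4/3,2)$, PSSOR II fails to converge for some Stieltjes matrix of order $4$ and some initial vector.*

(ii) *For each $w\in(1,2)$, PSSOR I fails to converge for some Stieltjes matrix, of order depending on $w$, and some initial vector.*

*Proof.* (i) Let $m=2$, and let $G_{24}=G_{42}=1$ be the only nonzero entries of $G$. Then $J^G$ has ones in positions $(1,4)$, $(2,1)$, $(3,2)$ and $(4,3)$. Equation (4.1) has a nonzero solution exactly when $h^3\beta=1$. The function $h^3\beta$ equals $1$ at $\lambda=1$, and its derivative there is

$$\frac3{1-s}-\frac4{1-s^2}=\frac{3s-1}{1-s^2}>0 .$$

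It tends to $0$ as $\lambda\to\infty$, so it equals $1$ again at some $\lambda>1$. Apply Lemma 4.2.

(ii) Let $m\ge3$. Give $G$ the entry $1/2$ in the positions $(2j,2j+1)$ for $1\le j<m$, in position $(2,2m-1)$, and in the transposed positions. All other entries are zero. For real $\lambda\le-1$ we have $h>0$ and $\beta\ne0$. Put

$$\tau=(\beta^2/h)^{1/m},\qquad u_{2j-1}=\tau^j,\qquad u_{2j}=\beta\tau^j,\qquad\psi_m(\lambda)=\tfrac12\big(h\tau+\beta^2/\tau\big).$$

Consider the vector $hJ^G_Uu+\beta J^G_Lu$. Its component $2j$ equals $u_{2j}$. Its component $2j-1$ equals

$$\begin{cases}
\frac12h(\tau^2+\tau^m),&j=1,\\[2pt]
\frac12(h\tau^{j+1}+\beta^2\tau^{j-1}),&1<j<m,\\[2pt]
\frac12\beta^2(\tau+\tau^{m-1}),&j=m .
\end{cases}$$

Since $h\tau^m=\beta^2$, each expression equals $\psi_m(\lambda)u_{2j-1}$. Thus $\lambda$ is an eigenvalue of the PSSOR I matrix $T(J^G)$ whenever $\psi_m(\lambda)=1$. Now

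$$\lim_{m\to\infty}\psi_m(-1)=\frac{h(-1)+\beta(-1)^2}{2}=1+\frac{s(1-s)^2}{(1+s^2)^2}>1 .$$

Fix $m$ with $\psi_m(-1)>1$. As $\lambda\to-\infty$, we have $h\to w$ and $\beta\to0$, so $\psi_m(\lambda)\to0$. Hence there is an eigenvalue $\lambda<-1$, and Lemma 4.2 applies. □

Lemmas 2.6 and 4.1 and Theorems 3.3 and 4.3 together give the table in the introduction.

**Corollary 4.4.** *For Stieltjes matrices and admissible preconditioners, the safe values of $w\in(0,2)$ form the interval $(0,1]$ for PSSOR I, $(0,4/3]$ for PSSOR II, and $(0,2)$ for SSOR I and II.*

**Remark 4.5.** Symmetry cannot be dropped from Theorem 3.3 for any $w>1$. Let $n\ge3$ and $A=I-\mu C$, where $0\le\mu<1$ and $C$ is the cyclic permutation matrix with ones in positions $(i+1,i)$ and $(1,n)$. This is a nonsingular M-matrix, and $P=I$. In the limit $\mu=1$ the eigenvalue equation is $h^{n-1}\beta=1$. The arguments of Lemma 4.2 and Theorem 4.3(i) then show that SSOR II fails for some $\mu<1$ whenever $w>n/(n-1)$. This disproves [16, Lemma 2.10] for every $w\in(1,2)$. The number $n/(n-1)$ is familiar from Varga's theory of SOR for cyclic matrices [15].

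**Remark 4.6.** For $w>1$, the majorizing matrices in [16, (4.5)] satisfy

$$\tilde B_1-\tilde C_1=w(2-w)\Big(I-\frac w{2-w}J_L-J_U\Big).$$

This is a regular splitting, so $\rho(\tilde B_1^{-1}\tilde C_1)<1$ exactly when $\rho\big(\frac w{2-w}J_L+J_U\big)<1$. For the family $A(t,\mu)$ used in Theorem 4.3(i), the latter radius tends to $(w/(2-w))^{3/4}>1$ as $t,\mu\to1$. These majorants therefore cannot prove Theorem 3.3 for any $w>1$.

## 5. A numerical example

The following example can be checked in rational arithmetic.

**Example 5.1.** Let $w=7/4$, $\alpha=(1,0,1)$, and

$$A=\begin{pmatrix}1&-\frac45&0&0\\-\frac45&1&0&-\frac{12}{35}\\0&0&1&-\frac45\\0&-\frac{12}{35}&-\frac45&1\end{pmatrix},\qquad f=\begin{pmatrix}-1\\1\\-1\\1\end{pmatrix}.$$

Then $A=A(4/5,20/21)$ is a Stieltjes matrix, $P$ is admissible, and $x^*=\frac13(25,35,25,35)^T$. We find

$$J=\begin{pmatrix}0&0&0&\frac{16}{21}\\\frac45&0&0&\frac{12}{35}\\0&\frac{16}{21}&0&0\\0&\frac{12}{35}&\frac45&0\end{pmatrix}.$$

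At $\lambda=21/16$ we have $h=21/16$ and $\beta=7/12$, and $u=(4,6,6,9)^T$ satisfies (4.1). For every $\varepsilon>0$, PSSOR II started at $x^*+\varepsilon u$ therefore produces the unbounded sequence

$$z^k=x^*+\varepsilon\,(21/16)^k\,u .$$

The same happens for every $f>0$, with $x^*=A^{-1}f$. This contradicts [16, Theorem 3.3]. By Lemma 4.1, both unpreconditioned methods converge for the same data and the same $w$.

## 6. Concluding remarks

On symmetric nonsingular M-matrices, admissible bidiagonal preconditioning shortens the safe interval $(0,2)$ to $(0,4/3]$ for the forward sweep and to $(0,1]$ for the backward sweep. Beyond these bounds it can turn a convergent iteration into a nonconvergent one, so no general acceleration theorem can hold there.

The constant $4/3$ arises because the preconditioner can turn two strongly coupled pairs into a nearly pure directed cycle of length four. Theorem 3.3 shows that neither a larger matrix nor the projection lowers this threshold. The intervals are worst-case intervals, and an individual matrix may allow a larger $w$. We have not addressed the choice of the fastest $w$ within them.
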